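\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ER}{\mathtt{ER}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Mobile Edge Caching: Limits of Auction Revenue under Modeling Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service provider (SP) that caches a content at the network edge serves everyone interested in it, so each user is tempted to let the others pay. The optimal auction of Cao, Zhang and Poor deals with this when the distributions of the users' valuations are known exactly. Its gain over a flat fee can grow as the square root of the number of users. In this paper, we ask how much gain can be guaranteed under modeling errors. Valuations are independent, interest sets are public, and the delivery quality $\theta$ is fixed. The SP knows only that each user's distribution lies in a band of width $\epsilon$, measured in units of hazard rate, and the errors may differ across users. For mechanisms that are incentive compatible and individually rational throughout the band, we bound the guaranteed revenue by the value of a continuous flow problem. The bound is attained in the limit of many users per interest set, with the contents' margins under the flat fee held fixed. With $m$ contents, the guaranteed gain is at most $(m\ln2+O(\sqrt m))\theta/\epsilon$ for any number of users and any costs, and the constant $\ln 2$ is best possible for every band. More generally, suppose that $G$ different interest sets occur, each is held by sufficiently many users, and the margins are equal and nonnegative. Then a dominant-strategy mechanism that takes one bit from each user gains at least $(1-o(1))\theta\ln G/\epsilon$ as $G\to\infty$. We prove that this is optimal for several families of interest sets, including all families of sets of size $o(\ln G)$, and we give a family for which it is not.
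\end{abstract}

\begin{IEEEkeywords}
Content caching, converse bounds, modeling errors, public goods, robust mechanism design
\end{IEEEkeywords}

\section{Introduction}

Storing popular contents close to mobile users shortens delays and relieves the backhaul. Storage at the edge is scarce, so a service provider (SP) has to choose among contents without knowing what they are worth to the users. Moreover, one cached copy benefits its whole audience. A user who understates her valuation is still served whenever the other reports suffice to get her content cached.

Cao, Zhang and Poor \cite{cao} found the revenue-maximizing auction for this problem. A natural benchmark for it is the \emph{flat fee}, which ignores the reports and charges every served user what the lowest type would pay. Their analysis shows that the two have the same revenue per user in a large market with a fixed catalog. The total gain of the auction over the flat fee can nevertheless be of order $\sqrt n$, where $n$ is the number of users. This happens when the best caching options are nearly tied.

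The auction takes the users' type distributions as input, and in practice these are estimated. The last experiment of \cite{cao} examines the effect of estimation errors. In the simulated example, three quarters of the revenue survive a widening of the supports by one half. It is natural to ask how far such robustness extends, and whether a mechanism designed for modeling errors could keep a fixed fraction of the $\sqrt n$ gain.

In this paper, we show that it cannot, and we determine what can be kept. We let each user's distribution vary separately within a band of width $\epsilon$. For exponential types, $\epsilon$ is the length of the interval of possible rates. We fix the delivery quality $\theta$ and consider all direct mechanisms that are incentive compatible and individually rational throughout the band. The \emph{margin} of a content is its profit under the flat fee, and users with the same interest set form a \emph{class}. We obtain the following results.
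\begin{itemize}
\item For every band, the revenue that can be guaranteed is at most the value of a continuous flow problem. If the margins are fixed and all classes grow, dominant-strategy mechanisms that ask each user a single yes-or-no question attain this value in the limit.
\item With $m$ contents, the guaranteed gain over the flat fee never exceeds $(\sqrt{m\ln2}+1)^2\theta/\epsilon$, whatever $n$ and the costs may be. The constant $\ln2$ is sharp for every band.
\item For every family of $G\ge8$ interest sets, with equal nonnegative margins, we construct mechanisms whose guaranteed gain is at least $(\sqrt{\ln G}-\sqrt2)^2\theta/\epsilon$ in the limit of large classes. This is optimal to first order when the sets have size $o(\ln G)$, when they are all the sets up to a given size, and when they are the typical sets of the popularity model of \cite{cao} with popularities bounded away from $0$ and $1$. A Hadamard family shows that it is not always optimal.
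\item The guaranteed gain decays exponentially in the lead of the best margin over the second best. For one content, we obtain its large-market limit in closed form.
\end{itemize}

\subsection{Related Work}
A cached content is a non-excludable public good. In \cite{guth}, G\"uth and Hellwig studied the supply of one such good by a monopolist. Rob \cite{rob}, Mailath and Postlewaite \cite{mailath} and Hellwig \cite{hellwig} analyzed free riding in large economies with known distributions. In \cite{xi}, Xi and Xie showed that the largest revenue grows as $\sqrt n$, and that one exactly known moment of each distribution suffices to reach this order. Our converse shows that the exactness matters. For one content, its mechanism is familiar from voting: Chamberlain and Rothschild \cite{chamberlain} showed that uncertainty about the electorate makes the probability of a decisive vote of order $1/n$.

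Several works consider designers with limited knowledge. In \cite{chen}, Chen \emph{et al.} studied general single-parameter auctions with values in $[0,1]$. They showed that Myerson's auction for an underestimated prior, with distribution functions accurate to $\delta$, falls short of its predicted revenue by at most $n\delta$. They also gave worst-case lower bounds and nearly tight sample complexities. That guarantee preserves a $\sqrt n$ gain only for $\delta=O(1/\sqrt n)$, whereas we keep the error fixed and optimize over all mechanisms. In \cite{guo}, Guo \emph{et al.} learned auctions from distributions corrupted in Kolmogorov distance. In \cite{zhang}, Zhang found maximin mechanisms for one public good with known means and unknown correlation, for two agents and for a special case with more agents. Kambhampati \cite{kambhampati} studied the provision of one public good under a lexicographic robustness criterion. We know of no earlier result that determines the guaranteed revenue from many public goods with overlapping audiences.

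Our proofs borrow several ideas. Lemma \ref{lem_hazard} is an analogue of the Margulis--Russo formula \cite{russo}. Divergences of allocation rules, paired with independent exponential variables, are central to the work of Brooks and Du \cite{bd1,bd2} on unknown information structures. Bounding a divergence by a boundary flux is the easy half of the continuous max-flow min-cut theorem \cite{strang}. Barvinok and Samorodnitsky \cite{barvinok} related the logarithm of the size of a set family to its maximum weight under random weights, and Proposition \ref{prop_upper} is an estimate of that kind. The construction in Proposition \ref{prop_lower} is triangular in the manner of Knothe \cite{knothe}, and its scores were suggested by the backward recursion of minimax prediction \cite{experts}.

Section II sets up the model and the robust design problem. Section III proves the converse bounds and constructs the mechanisms. Section IV evaluates the bounds in examples, and Section V concludes.

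\section{System Model and Problem Formulation}

\subsection{System Model}

We use the caching system of \cite{cao}. There are $m$ contents and $n$ users. User $j$ is interested in a publicly known set $\mathbb S_j\subset\{1,\dots,m\}$, and $\Omega_i=\{j:i\in\mathbb S_j\}$ is the audience of content $i$. The types $t_1,\dots,t_n$ are private and independent. They lie in an interval $\mathbb T$, which is $[a,\overline a]$ or $[a,\infty)$ with $a\ge0$. A cache allocation is a point of
\[
\Delta=\Big\{\bs p\in\mathbb R_+^m:\sum_{i=1}^mp_i\le1\Big\}.
\]
For a vector indexed by contents, we write $p_S=\sum_{i\in S}p_i$. At delivery quality $\theta>0$, user $j$ values $\bs p$ at $\theta t_jp_{\mathbb S_j}$. The SP pays $\sum_ip_i(r_i+|\Omega_i|h(\theta))$, where $r_i$ is the price of content $i$ and $h$ is the delivery cost function. The quality is chosen before the auction, and our results hold for each choice.

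The \emph{interest pattern} $\cG$ is the family of distinct sets among $\mathbb S_1,\dots,\mathbb S_n$. It may contain the empty set. We put $G=|\cG|$ and $k=\max_{S\in\cG}|S|$. Class $S$ consists of the $n_S$ users with $\mathbb S_j=S$, and $n_{\min}=\min_{S\in\cG}n_S$.

We describe a distribution by its tail $\overline F_j(t)=\Pr(t_j\ge t)$. The SP knows only that
\begin{align}
L(t)\le\overline F_j(t)\le U(t),\quad\forall t\in\mathbb T,~\forall j,\label{band}
\end{align}
where $L\le U$ are the tails of two distributions on $\mathbb T$ with finite means. The \emph{width} of this band is
\begin{align}
\epsilon=\inf\left\{\frac1{t-a}\ln\frac{U(t)}{L(t)}:~t>a,~L(t)>0\right\}.\label{width}
\end{align}
We assume throughout that $0<\epsilon<\infty$. The band between the exponential distributions with rates $\lambda$ and $\lambda+\epsilon$ has width $\epsilon$. Kolmogorov balls are treated in Section IV.

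\subsection{Problem Formulation for Robust Auction Design}

A mechanism $\langle\bs p(\cdot),\bs x(\cdot)\rangle$ consists of measurable maps from the reports to an allocation in $\Delta$ and to payments in $\mathbb R^n$. Fix a profile $\bs F=(F_1,\dots,F_n)$. Let $\widetilde p_j(\tau)$ and $\widetilde x_j(\tau)$ be the expectations of $p_{\mathbb S_j}$ and $x_j$ when user $j$ reports $\tau$ and the others are truthful. Incentive compatibility (IC) and individual rationality (IR) require, for all $j$ and all $t,\tau\in\mathbb T$, that
\begin{align}
\theta t\widetilde p_j(t)-\widetilde x_j(t)\ge\max\{0,~\theta t\widetilde p_j(\tau)-\widetilde x_j(\tau)\}.\label{icir}
\end{align}

\begin{defi}
A mechanism is \emph{admissible} if, for every profile satisfying \eqref{band}, its interim payments are finite and \eqref{icir} holds.
\end{defi}

In particular, a mechanism with finite interim payments is admissible if it is dominant-strategy truthful and ex-post IR. The expected revenue of the SP is
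\[
\ER(\bs F)=\sum_{j=1}^n\E\,\widetilde x_j(t_j)-\sum_{i=1}^m\big(r_i+|\Omega_i|h(\theta)\big)\E\,p_i(\bs t).
\]
The \emph{guarantee} of a mechanism is the infimum of $\ER(\bs F)$ over the profiles satisfying \eqref{band}. We denote by $\ER^{\rm rob}$ the supremum of the guarantees of all admissible mechanisms.

The margin of content $i$ is
\[
b_i=|\Omega_i|(\theta a-h(\theta))-r_i,
\]
and $\bs b=(b_1,\dots,b_m)$. We treat the empty cache as option $0$, with $b_0=0$. The flat fee selects an option of largest margin and charges $\theta a$ to every user served. It earns $B=\max_{0\le i\le m}b_i$ under every profile. Our object of study is the \emph{guaranteed gain}
\[
\Gamma=\ER^{\rm rob}-B\ge0.
\]

For comparison, suppose that the users have a known common distribution, with an increasing virtual valuation $c(\cdot)$ of variance $\sigma^2\in(0,\infty)$. The optimal auction of \cite[Theorem 1]{cao} earns
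\begin{align}
\E\max\Big\{0,~\max_{1\le i\le m}\Big[b_i+\theta\sum_{j\in\Omega_i}(c(t_j)-a)\Big]\Big\}.\label{known}
\end{align}
Recall that $\E\,c(t_j)=a$. For one content with zero margin and an audience of $n$ users, the central limit theorem shows that \eqref{known} is asymptotic to $\theta\sigma\sqrt{n/(2\pi)}$. Table \ref{notations} collects the main symbols.

\begin{table}
\centering
\caption{Main symbols}\label{notations}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$m,~n$&Numbers of contents and users\\\hline
$\theta$&Delivery quality\\\hline
$\cG,~G$&Interest pattern and number of classes\\\hline
$k$&Size of the largest interest set\\\hline
$n_{\min}$&Number of users in the smallest class\\\hline
$L,~U,~\epsilon$&Edges and width of the band\\\hline
$b_i,~B$&Margin of content $i$, revenue of the flat fee\\\hline
$\Gamma$&Largest guaranteed gain over the flat fee\\\hline
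$\kappa(\cG)$&Flow constant of the pattern, defined in \eqref{kappa}\\\hline
\end{tabular}
\end{table}

\section{Limits of Robust Auction Design}

We first reduce the design problem to a problem about vector fields on a cube (Theorem \ref{thm_flow}). We then examine how $\Gamma$ depends on the margins (Proposition \ref{prop_lead}). Finally, we prove upper and lower bounds in terms of the interest pattern and identify cases in which they meet (Theorem \ref{thm_main}).

\subsection{Reduction to a Flow Problem}

A point $\bs u\in[0,1]^{\cG}$ will describe the position of each class within the band.

\begin{defi}
A \emph{field} is a Lipschitz map $\bs P:[0,1]^{\cG}\to\Delta$ such that $P_S$ is nondecreasing in $u_S$ for each $S\in\cG$. It is \emph{full} if $\sum_iP_i\equiv1$. Its \emph{divergence}, defined almost everywhere, is
\[
\dv\bs P=\sum_{S\in\cG}\frac{\partial P_S}{\partial u_S}=\sum_{i=1}^mD_iP_i,
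\]
where $D_i$ is the derivative along the vector $\bs e^{(i)}=(\mathbf 1\{i\in S\})_{S\in\cG}$.
\end{defi}

Taking suprema over all fields, we define
\begin{align}
W(\bs b)&=\sup_{\bs P}\essinf_{\bs u}\Big[\bs b\cdot\bs P(\bs u)+\frac\theta\epsilon\dv\bs P(\bs u)\Big],\label{W}\\
\kappa(\cG)&=\sup_{\bs P}\essinf_{\bs u}\dv\bs P(\bs u).\label{kappa}
\end{align}

Fields can be smoothed at an arbitrarily small loss. Let $0<\delta<1/4$, let $\bs Z$ have a smooth density supported in $[-\delta,\delta]^{\cG}$, and put
\begin{align}
\widehat{\bs P}(\bs u)=\E\,\bs P\big(2\delta\bs 1+(1-4\delta)\bs u+\bs Z\big).\label{smooth}
\end{align}
This map is defined and smooth on $[-\delta,1+\delta]^{\cG}$. It inherits the monotonicity of $\bs P$, and it is full if $\bs P$ is. Its divergence is $1-4\delta$ times the same average of $\dv\bs P$.

For the converse, we perturb the upper edge of the band by adding a constant to its hazard rate. For $\lambda\in[0,\epsilon]$, let $\mu_\lambda$ be the distribution with tail $U(t)e^{-\lambda(t-a)}$. By \eqref{width}, it lies in the band. Along this family, Myerson's payment formula becomes a derivative.

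\begin{lem}\label{lem_hazard}
The map $\lambda\mapsto\mu_\lambda$ is continuously differentiable on $[0,\epsilon]$ in total variation norm. For every bounded measurable function $\varphi$,
\[
-\frac d{d\lambda}\int\varphi\,d\mu_\lambda=\int\Big[(t-a)\varphi(t)-\int_a^t\varphi(s)ds\Big]\mu_\lambda(dt).
\]
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

Let $\bs F^{\bs u}$ be the profile in which all users of class $S$ have distribution $\mu_{\epsilon(1-u_S)}$.

\begin{prop}\label{prop_converse}
For every admissible mechanism, the expected allocation $\bs P(\bs u)$ under $\bs F^{\bs u}$ is a continuously differentiable field on the closed cube, and
\begin{align}
\ER(\bs F^{\bs u})\le\bs b\cdot\bs P(\bs u)+\frac\theta\epsilon\dv\bs P(\bs u),\quad\forall\bs u.\label{conv}
\end{align}
\end{prop}
\begin{proof}
Give user $j$ the distribution $\mu_{\lambda_j}$, and let $\overline{\bs p}(\lambda_1,\dots,\lambda_n)$ be the expected allocation. It is a bounded multilinear function of the $n$ distributions, so it is continuously differentiable by Lemma \ref{lem_hazard}.

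We use the standard consequence of \eqref{icir}, which needs no densities (see \cite{myerson} and \cite[Lemma 1]{cao}): the function $\widetilde p_j$ is nondecreasing, and $\widetilde x_j(t)\le\theta t\widetilde p_j(t)-\theta\int_a^t\widetilde p_j(s)ds$. Therefore
\begin{align}
\E\,\widetilde x_j(t_j)\le\theta a\,\overline p_{\mathbb S_j}+\theta I_j,\label{pay}
\end{align}
where
\[
I_j=\E\Big[(t_j-a)\widetilde p_j(t_j)-\int_a^{t_j}\widetilde p_j(s)ds\Big]\ge0.
\]
We have $\overline p_{\mathbb S_j}=\int\widetilde p_j\,d\mu_{\lambda_j}$, and $\widetilde p_j$ does not depend on $\lambda_j$. Lemma \ref{lem_hazard} thus gives $I_j=-\partial\overline p_{\mathbb S_j}/\partial\lambda_j$. Substituting $\lambda_j=\epsilon(1-u_{\mathbb S_j})$, we obtain
\[
\frac{\partial P_S}{\partial u_S}=\epsilon\sum_{j:\,\mathbb S_j=S}I_j\ge0.
\]
Hence $\bs P$ is a field. Summing \eqref{pay} over $j$ and subtracting the costs yields \eqref{conv}.
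\end{proof}

Conversely, every field can be turned into a mechanism that performs well on the entire band.

\begin{prop}\label{prop_direct}
Fix the band, $\theta$, $\cG$, $\bs b$, a field $\bs P$ and $\eta>0$. If $n_{\min}$ is large enough, some dominant-strategy truthful and ex-post IR mechanism has guarantee at least
\[
\essinf_{\bs u}\Big[\bs b\cdot\bs P(\bs u)+\frac\theta\epsilon\dv\bs P(\bs u)\Big]-\eta.
\]
It uses only whether each report reaches a common threshold. If $\bs P$ is full, it always fills the cache.
\end{prop}
\begin{proof}
Take a small $\delta>0$ and define $\widehat{\bs P}$ by \eqref{smooth}. Choose $t^\circ>a$ with $L(t^\circ)>0$ and
\[
\epsilon'=\frac1{t^\circ-a}\ln\frac{U(t^\circ)}{L(t^\circ)}\in[\epsilon,\epsilon+\delta].
\]
Let $\phi:[0,1]\to[-\delta,1+\delta]$ be smooth and nondecreasing, with
\[
\phi(z)=\frac{\ln(z/L(t^\circ))}{\epsilon'(t^\circ-a)}\quad\text{for }z\in[L(t^\circ),U(t^\circ)].
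\]
Put $\bs Q(\bs z)=\widehat{\bs P}\big((\phi(z_S))_{S\in\cG}\big)$.

Call a report \emph{high} if it is at least $t^\circ$, and \emph{low} otherwise. Let $\hat z_S$ be the fraction of high reports in class $S$. The mechanism allocates $\bs Q(\hat{\bs z})$. For a user of class $S$, fix the other reports and let $Q^0\le Q^1$ be the values of $Q_S$ after a low and a high report of her own. She pays $\theta aQ^0$ after a low report, and
\[
\theta aQ^1+\theta(t^\circ-a)(Q^1-Q^0)
\]
after a high one. At type $t$, a low report gives her utility $\theta(t-a)Q^0\ge0$. A high report changes this by $\theta(t-t^\circ)(Q^1-Q^0)$. So the mechanism is dominant-strategy truthful and ex-post IR.

For a user of class $S$ who reports high, Taylor's theorem gives $Q^1-Q^0=n_S^{-1}(\partial Q_S/\partial z_S)(\hat{\bs z})+O(n_S^{-2})$. There are $n_S\hat z_S$ such users. The realized revenue is therefore $\Psi(\hat{\bs z})+O(1/n_{\min})$, where
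\[
\Psi(\bs z)=\bs b\cdot\bs Q(\bs z)+\theta(t^\circ-a)\sum_{S\in\cG}z_S\frac{\partial Q_S}{\partial z_S}(\bs z).
\]
Under any profile in the band, $\hat z_S$ has a mean $\bar z_S\in[L(t^\circ),U(t^\circ)]$ and variance at most $1/(4n_S)$. Since $\Psi$ is Lipschitz, $\ER(\bs F)=\Psi(\bar{\bs z})+O(n_{\min}^{-1/2})$ uniformly over the band. Put $u_S=\phi(\bar z_S)\in[0,1]$. From $\bar z_S\phi'(\bar z_S)=1/(\epsilon'(t^\circ-a))$, we get
\[
\Psi(\bar{\bs z})=\bs b\cdot\widehat{\bs P}(\bs u)+\frac\theta{\epsilon'}\dv\widehat{\bs P}(\bs u).
\]
This is an average of $\bs b\cdot\bs P+\theta(1-4\delta)\dv\bs P/\epsilon'$ with respect to a density. As $\dv\bs P$ is bounded, the claim follows by taking first $\delta$ small and then $n_{\min}$ large.
\end{proof}

Since $\bs b\cdot\bs P\le B$, the two propositions give the following theorem.

\begin{thm}\label{thm_flow}
For every band, every number of users and all costs,
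\[
\ER^{\rm rob}\le W(\bs b)\quad\text{and}\quad\Gamma\le\frac\theta\epsilon\kappa(\cG).
\]
If the band, $\theta$, $\cG$ and $\bs b$ are fixed and $n_{\min}\to\infty$, then $\ER^{\rm rob}\to W(\bs b)$. In particular, $\Gamma\to\theta\kappa(\cG)/\epsilon$ when $\bs b=\bs0$.
\end{thm}

\begin{rem}
The band enters the limit only through its width. The case $\bs b=\bs0$ arises when each content provider charges exactly what the flat fee would leave to the SP, namely $r_i=|\Omega_i|(\theta a-h(\theta))$.
\end{rem}

\begin{rem}
The converse uses only the profiles $\bs F^{\bs u}$. If $U$ is exponential, so is every $\mu_\lambda$. If $U$ has an increasing virtual valuation, as assumed in \cite{cao}, so does every $\mu_\lambda$. Indeed, the inverse hazard rate is transformed by $s\mapsto s/(1+\lambda s)$, which is nondecreasing and $1$-Lipschitz.
\end{rem}

\subsection{Impact of the Margins}

Let $i^*\in\{0,\dots,m\}$ be an option of largest margin. Its \emph{lead} is $d=b_{i^*}-\max_{i\ne i^*}b_i\ge0$, where the maximum runs over the other $m$ options.

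\begin{prop}\label{prop_lead}
For every band, pattern and number of users,
\begin{align}
\Gamma\le\frac\theta\epsilon\left(\int_0^1s^{m-1}e^{(1-s)d\epsilon/\theta}\,ds\right)^{-1}\le\frac{m\theta}\epsilon.\label{lead}
\end{align}
For one content with a fixed margin, the first bound is attained as $n_{\min}\to\infty$, provided that the audience is nonempty. That is, $\Gamma\to d/(e^{d\epsilon/\theta}-1)$, which is read as $\theta/\epsilon$ when $d=0$.
\end{prop}
\begin{proof}
Consider an admissible mechanism with guarantee $B+\theta\gamma/\epsilon$, and let $\bs P$ be its field from Proposition \ref{prop_converse}. Put $P_0=1-\sum_{i\ge1}P_i$, $\bs e^{(0)}=\bs0$ and $\rho=d\epsilon/\theta$. For $\bs z=(z_i)_{i\ne i^*}\ge\bs0$ with $|\bs z|=\sum_{i\neq i^*}z_i\le1$, the point
\[
\bs u(\bs z)=\bs e^{(i^*)}+\sum_{i\ne i^*}z_i\big(\bs e^{(i)}-\bs e^{(i^*)}\big)
\]
lies in the cube. We regard $\bs P$ as a function of $\bs z$. Since $\sum_{i=0}^mP_i=1$, we have $\dv\bs P=\sum_{i\ne i^*}\partial P_i/\partial z_i$. Also, $\bs b\cdot\bs P\le B-d\sum_{i\ne i^*}P_i$. Thus \eqref{conv} implies
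\[
\gamma e^{-\rho|\bs z|}\le\sum_{i\ne i^*}\frac\partial{\partial z_i}\big(e^{-\rho|\bs z|}P_i\big).
\]
We integrate over the $m$-dimensional simplex. The left side gives $\gamma\int_0^1s^{m-1}e^{-\rho s}ds/(m-1)!$. On the right side, the outward flux through each face $z_i=0$ is nonpositive. The flux through the face $|\bs z|=1$ is at most $e^{-\rho}/(m-1)!$. This proves \eqref{lead}.

For $m=1$, put $\rho'=b_1\epsilon/\theta$ and $u=u_{\{1\}}$. The field $P_1=(1-e^{-\rho'u})/(1-e^{-\rho'})$ satisfies
\[
b_1P_1+\frac\theta\epsilon\frac{dP_1}{du}=\frac{b_1}{1-e^{-\rho'}}=B+\frac d{e^{d\epsilon/\theta}-1}.
\]
If $b_1=0$, take $P_1=u$ instead. Proposition \ref{prop_direct} completes the proof.
\end{proof}

\begin{rem}
In the popularity model of \cite[Assumption 3]{cao}, each user is interested in each content $i$ independently with probability $q_i$. Fix the band, $m$, the prices, $q_i\in(0,1)$ and a quality with $\theta a\ne h(\theta)$. The difference between any two margins is then a constant plus a sum of $n$ nondegenerate i.i.d.\ variables. Hence $d\to\infty$ and $\Gamma\to0$ in probability, even if the popularities are equal. A guaranteed gain thus requires two options whose total margins are close.
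\end{rem}

\subsection{Impact of the Interest Pattern}

It remains to estimate $\kappa(\cG)$. Proposition \ref{prop_lead} and Theorem \ref{thm_flow} give $\kappa(\cG)\le m$, but this is not sharp for large $m$. Better bounds come from random modeling errors. We attach an independent exponential shock to each content and move each class by the sum of the shocks of its contents.

\begin{lem}\label{lem_osc}
Let $X_1,\dots,X_m$ be independent exponential variables of mean one. For any real numbers $(c_S)_{S\in\cG}$, put
\[
N=\max_{S\in\cG}(X_S+c_S)-\min_{S\in\cG}(X_S+c_S).
\]
Then $\sqrt{\kappa(\cG)}\le\sqrt{\E N}+1$.
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

For $\bs q\in(0,1)^m$, let $\Pr_{\bs q}(S)=\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i)$. We define
\begin{align*}
H(\cG)&=\inf_{\bs q}\max_{S\in\cG}\ln\frac1{\Pr_{\bs q}(S)},\\
J(\cG)&=\min\big\{H(\cG),~\ln G+\sqrt{8k\ln G}\big\}.
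\end{align*}
The probabilities sum to one, so $J(\cG)\ge\ln G$. Taking $q_i=1/2$ shows that $J(\cG)\le m\ln2$.

\begin{prop}\label{prop_upper}
Every pattern satisfies $\sqrt{\kappa(\cG)}\le\sqrt{J(\cG)}+1$.
\end{prop}
\begin{proof}
We apply Lemma \ref{lem_osc} twice. First, fix $\bs q$, put $\alpha_i=-\ln q_i$ and $\alpha_i'=-\ln(1-q_i)$, and take $c_S=\sum_{i\notin S}\alpha_i'$. For every $S$,
\begin{align*}
X_S+c_S&\ge\sum_{i=1}^m\min\{X_i,\alpha'_i\},\\
X_S+c_S&\le\ln\frac1{\Pr_{\bs q}(S)}+\sum_{i=1}^m(X_i-\alpha_i)^+.
\end{align*}
Both $\min\{X_i,\alpha_i'\}$ and $(X_i-\alpha_i)^+$ have mean $q_i$. Hence $\E N\le\max_{S\in\cG}\ln(1/\Pr_{\bs q}(S))$.

Second, take $c_S=-|S|$ and write $Y_S=X_S-|S|$. We have $\ln\E e^{sY_S}\le ks^2/(2(1-s))$ for $0<s<1$, and $\ln\E e^{-sY_S}\le ks^2/2$ for $s>0$. By Jensen's inequality,
\begin{align*}
\E\max_SY_S&\le\inf_{0<s<1}\Big[\frac{\ln G}s+\frac{ks}{2(1-s)}\Big]\\
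&=\ln G+\sqrt{2k\ln G}.
\end{align*}
In the same way, $\E\max_S(-Y_S)\le\sqrt{2k\ln G}$. Adding the two estimates gives $\E N\le\ln G+\sqrt{8k\ln G}$.
\end{proof}

We now construct a field with divergence close to $\ln G$. Each content will receive a score computed from $\bs u$, and the scores must be converted into shares of a single cache. Dividing by a normalizing sum would add negative terms to the divergence. We avoid them by handing out the cache to one content after another. For $\xi\in[0,1]$, define
\[
A(\xi)=\xi\ln(1/\xi),\qquad\ell_\xi(y)=\max\{(1-\xi)y,-\xi y\},
\]
with $A(0)=0$.

\begin{lem}\label{lem_seq}
Let $\xi_1,\dots,\xi_{m-1}\in[0,1]$ and $w>0$, and put $A=\sum_{i<m}A(\xi_i)$. There is a Lipschitz map $\bs\pi:\mathbb R^{m-1}\to\mathbb R_+^m$ with $\sum_i\pi_i\equiv w$ that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For $i<m$, the share $\pi_i$ depends only on $y_1,\dots,y_i$ and is differentiable in $y_i$. It vanishes identically if $\xi_i\in\{0,1\}$.
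\item Each $\pi_i$ is nonincreasing in $y_l$ for every $l\ne i$.
\item For every $\bs y$,
\[
\sum_{i<m}\Big[\frac{\partial\pi_i}{\partial y_i}(\bs y)+\ell_{\xi_i}(y_i)\Big]\ge2\big(\sqrt{1+A}-1\big)\sqrt w.
\]
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{prop}\label{prop_lower}
Every pattern with $G\ge8$ has a full field with $\dv\bs P\ge(\sqrt{\ln G}-\sqrt2)^2$ almost everywhere.
\end{prop}
\begin{proof}
\emph{Step 1: The scores.} For $R\in\cG$ and $0\le i\le m$, let $\cG_i(R)$ consist of the sets in $\cG$ that agree with $R$ on the contents $i+1,\dots,m$. Thus $\cG_0(R)=\{R\}$. For $i\ge1$, split $\cG_i(R)$ into the part $\cG_i^1(R)$ of sets that contain $i$ and the remaining part $\cG_i^0(R)$. Put $\zeta_i(R)=|\cG_i^1(R)|/|\cG_i(R)|$. For $1\le i<m$, define
\begin{align*}
y_i^{\max}(R,\bs u)&=\max_{S\in\cG_i^1(R)}u_S-\max_{S\in\cG_i^0(R)}u_S,\\
y_i^{\min}(R,\bs u)&=\min_{S\in\cG_i^1(R)}u_S-\min_{S\in\cG_i^0(R)}u_S.
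\end{align*}
If one of the parts is empty, both scores are set to zero. Let $\xi_i^{\max}=\zeta_i$ and $\xi_i^{\min}=1-\zeta_i$. Below, $\omega$ ranges over $\{\max,\min\}$, and $\E$ refers to a uniformly random $R\in\cG$.

Two properties follow directly from the definition.
\begin{enumerate}[label=(\alph*)]
\item The score $y_i^\omega$ is nondecreasing in $u_S$ if $i\in S$, and nonincreasing in $u_S$ if $i\notin S$.
\item Adding $s\bs e^{(i)}$ to $\bs u$ leaves $y_l^\omega$ unchanged for $l<i$, because all sets in $\cG_l(R)$ agree on content $i$. It adds $s$ to $y_i^\omega$ if $i<m$ and $0<\zeta_i<1$.
\end{enumerate}

\emph{Step 2: Two telescoping sums.} Let $M_i^{\max}$ and $M_i^{\min}$ be the largest and the smallest $u_S$ over $S\in\cG_i(R)$. Conditionally on $\cG_i(R)$, the family $\cG_{i-1}(R)$ equals $\cG_i^1(R)$ with probability $\zeta_i$, and $\cG_i^0(R)$ otherwise. For real numbers $v_1,v_0$,
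\begin{align*}
\max\{v_1,v_0\}-\zeta v_1-(1-\zeta)v_0&=\ell_\zeta(v_1-v_0),\\
\zeta v_1+(1-\zeta)v_0-\min\{v_1,v_0\}&=\ell_{1-\zeta}(v_1-v_0).
\end{align*}
It follows that
\begin{align*}
\E\,\ell_{\xi_i^{\max}}(y_i^{\max})&=\E[M_i^{\max}-M_{i-1}^{\max}],\\
\E\,\ell_{\xi_i^{\min}}(y_i^{\min})&=\E[M_{i-1}^{\min}-M_i^{\min}].
\end{align*}
Since $M_0^{\max}=M_0^{\min}=u_R$, summing gives
\begin{align}
\E\sum_\omega\sum_{i<m}\ell_{\xi_i^\omega}(y_i^\omega)=\E[M_{m-1}^{\max}-M_{m-1}^{\min}]\le1.\label{budget}
\end{align}

Next, put $A^\omega(R)=\sum_{i<m}A(\xi_i^\omega)$ and $\Lambda=\E\sum_\omega A^\omega$. The number $\E[A(\zeta_i)+A(1-\zeta_i)]$ is the conditional entropy of $\mathbf 1\{i\in R\}$ given $R\cap\{i+1,\dots,m\}$. By the chain rule, these $m$ entropies sum to $\ln G$. The one with $i=m$ is at most $\ln2$, so
\begin{align}
\Lambda\ge\ln G-\ln2.\label{entropy}
\end{align}

\emph{Step 3: The field.} Put
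\[
\gamma=\sqrt{\Lambda+2}-\sqrt2,\qquad w^\omega(R)=\frac{1+A^\omega(R)}{\Lambda+2}.
\]
Let $\bs\pi^{R,\omega}$ be the map of Lemma \ref{lem_seq} for the parameters $\xi_i^\omega(R)$ and $w^\omega(R)$. Define
\[
\bs P(\bs u)=\E\sum_\omega\bs\pi^{R,\omega}\big(\gamma\,\bs y^\omega(R,\bs u)\big).
\]
This map is Lipschitz and nonnegative, and $\sum_iP_i=\E\sum_\omega w^\omega=1$. By (ii), each $\pi^{R,\omega}_S$ is nonincreasing in $y_l$ for $l\notin S$. It is nondecreasing in $y_l$ for $l\in S$, because it equals $w^\omega-\sum_{i\notin S}\pi^{R,\omega}_i$. Together with (a), this shows that $P_S$ is nondecreasing in $u_S$. So $\bs P$ is a full field.

\emph{Step 4: The divergence.} Let $\bs u$ be an interior point at which $\bs P$ is differentiable. By (b) and (i), we have $D_mP_m=0$ and
\[
D_iP_i=\gamma\,\E\sum_\omega\frac{\partial\pi_i^{R,\omega}}{\partial y_i}(\gamma\bs y^\omega),\quad i<m.
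\]
Using (iii), the positive homogeneity of $\ell_\xi$ and \eqref{budget}, we get
\[
\dv\bs P\ge\gamma\Big[2\,\E\sum_\omega\big(\sqrt{1+A^\omega}-1\big)\sqrt{w^\omega}-\gamma\Big].
\]
By the choice of the weights, $\E\sum_\omega\sqrt{(1+A^\omega)w^\omega}=\sqrt{\Lambda+2}$. By the Cauchy--Schwarz inequality, $\E\sum_\omega\sqrt{w^\omega}\le\sqrt2$. Hence $\dv\bs P\ge\gamma(2\gamma-\gamma)=\gamma^2$. Finally, \eqref{entropy} gives $\gamma\ge\sqrt{\ln G}-\sqrt2$, which is positive for $G\ge8$.
\end{proof}

We can now state the main result. Write $H_b(q)=A(q)+A(1-q)$ for the binary entropy in nats.

\begin{thm}\label{thm_main}
For every band, pattern, number of users and choice of costs,
\begin{align}
\Gamma\le\frac\theta\epsilon\big(\sqrt{J(\cG)}+1\big)^2\le\frac\theta\epsilon\big(\sqrt{m\ln2}+1\big)^2.\label{main_up}
\end{align}
Conversely, fix the band, $\theta$ and a pattern with $G\ge8$. Suppose that $b_1=\dots=b_m\ge0$, where the common value may depend on the class sizes. Then
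\begin{align}
\liminf_{n_{\min}\to\infty}\Gamma\ge\frac\theta\epsilon\big(\sqrt{\ln G}-\sqrt2\big)^2,\label{main_low}
\end{align}
and dominant-strategy truthful, ex-post IR mechanisms suffice. As $G\to\infty$, the first bound in \eqref{main_up} and the bound \eqref{main_low} are both $(1+o(1))\theta\ln G/\epsilon$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $\cG$ consists of all sets of contents. Here both bounds are $(m\ln2+O(\sqrt m))\theta/\epsilon$.
\item $\cG$ is any pattern with $k=o(\ln G)$.
\item $\cG$ consists of all sets of size at most $k$, for any $1\le k\le m$.
\item The popularities $q_i$ lie in a fixed closed subinterval of $(0,1)$, and $\cG$ consists of the sets $S$ with
\[
\Big|\ln\frac1{\Pr_{\bs q}(S)}-\sum_{i=1}^mH_b(q_i)\Big|\le m^{2/3}.
\]
Here $\ln G=(1+o(1))\sum_iH_b(q_i)$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{thm_flow} and Proposition \ref{prop_upper} give \eqref{main_up}. For \eqref{main_low}, apply Proposition \ref{prop_direct} with $\bs b=\bs0$ to the full field of Proposition \ref{prop_lower}. The resulting mechanism always fills the cache. Raising all margins to $B$ therefore raises its revenue by exactly $B$ and leaves its gain unchanged.

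It remains to show that $J(\cG)\le(1+o(1))\ln G$ in the four cases. In case (i), $J(\cG)=m\ln2=\ln G$. Case (ii) follows from the second term in the definition of $J(\cG)$.

In case (iii), if $k\ge m/2$, then $G\ge2^{m-1}$ and we use $J(\cG)\le m\ln2$. If $k<m/2$, the choice $q_i=k/m$ gives $H(\cG)\le mH_b(k/m)$. We also have $G\ge\binom mk\ge e^{mH_b(k/m)}/\sqrt{8k}$ by \cite[Lemma 17.5.1]{cover}, and $G\ge2^k$. Thus $H(\cG)\le\ln G+O(\ln\ln G)$.

In case (iv), put $H_{\bs q}=\sum_iH_b(q_i)$, which is of order $m$. Clearly $H(\cG)\le H_{\bs q}+m^{2/3}$. Under $\Pr_{\bs q}$, the variable $\ln(1/\Pr_{\bs q}(S))$ has mean $H_{\bs q}$ and variance $O(m)$. By Chebyshev's inequality, $\cG$ has probability $1-o(1)$. Hence $\ln G\ge H_{\bs q}-m^{2/3}-o(1)$.
\end{proof}

\begin{rem}
Case (i) shows that the constant $\ln2$ in \eqref{main_up} cannot be lowered for any band. It needs at least $2^m$ users. Since $G\le n$, the theorem also gives $\Gamma=O(\theta\sqrt{m\ln n}/\epsilon)$ for $n\ge2$, so a gain of order $m\theta/\epsilon$ does require exponentially many users. With $m$ disjoint audiences, case (ii) gives only $(1+o(1))\theta\ln m/\epsilon$. Overlap between audiences is therefore valuable to the SP. In case (iv), the gain is to first order $\theta/\epsilon$ times the entropy of one user's interest set.
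\end{rem}

The logarithmic law does not hold for all patterns. In the next example, Proposition \ref{prop_upper} is tight up to a factor $O(\sqrt{\ln m})$.

\begin{prop}\label{prop_hadamard}
If $m\ge2$ is a power of two, some pattern with $G=m-1$ has $\kappa(\cG)\ge(2m/3-1)/\sqrt{3m}$.
\end{prop}
\begin{proof}
Let $\bs1,\bs\chi_1,\dots,\bs\chi_{m-1}$ be the rows of the Sylvester--Hadamard matrix of order $m$. The interest sets are $S_l=\{i:\chi_{li}=1\}$ for $1\le l<m$. Let $\Pi$ be the Euclidean projection onto the probability simplex, and put $\gamma=1/\sqrt{3m}$. Define $\bs P(\bs u)=\Pi(\bs z(\bs u))$, where
\[
\bs z(\bs u)=\frac{\bs1}m+\frac{2\gamma}m\sum_{l<m}\Big(u_{S_l}-\frac12\Big)\bs\chi_l.
\]
We have $P_{S_l}=(1+\bs\chi_l\cdot\bs P)/2$. This is nondecreasing in $u_{S_l}$, because $\Pi$ is a monotone operator. So $\bs P$ is a field. Moreover, $\|\bs P-\bs1/m\|_2\le\|\bs z-\bs1/m\|_2\le\gamma$. Hence at most $\gamma^2m^2=m/3$ coordinates of $\bs P$ vanish.

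The map $\Pi$ is unchanged when a multiple of $\bs1$ is added to its argument. It is therefore differentiable at $\bs z(\bs u)$ for almost every $\bs u$. Its Jacobian $V$ is symmetric and positive semidefinite, with $V\bs1=\bs0$. The matrix $V$ fixes every vector that has sum zero and is supported on the support of $\bs P$, since these vectors are parallel to the face whose relative interior contains $\bs P$. Consequently,
\[
\dv\bs P=\frac\gamma m\sum_{l<m}\bs\chi_l^{\mathsf T}V\bs\chi_l=\gamma\operatorname{tr}V\ge\gamma\Big(\frac{2m}3-1\Big).\qedhere
\]
\end{proof}

\section{Numerical Examples}

The numbers in this section are evaluations of the formulas above, and no simulation is involved.

We begin with exponential types. Let $\theta=1$, and let the rates be known to lie in $[0.10,0.11]$, so that $\epsilon=0.01$. Consider one content with zero margin. If the rate were known to be $0.10$, then \eqref{known} would be about $399$ for $10^4$ users and about $3989$ for $10^6$ users. By Proposition \ref{prop_lead}, no admissible mechanism guarantees more than $100$ for any number of users, and $100$ is attained in the limit. If the margin is $500$ or $-500$, the limiting gain falls to $500/(e^5-1)\approx3.4$.

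Next, consider a Kolmogorov ball of radius $\delta$ around a distribution $F$ with a positive density on $[a,\overline a]$. For $t>a$, its edges are $U=\min\{1,\overline F+\delta\}$ and $L=(\overline F-\delta)^+$. Let $M=\max_t(t-a)\overline F(t)$. Where $\delta<\overline F\le1-\delta$, we have $\ln(U/L)\ge2\delta/\overline F$, with asymptotic equality at a maximizer of $(t-a)\overline F(t)$. Where $\overline F>1-\delta$, we have $\ln(U/L)\ge\delta$, and $t-a$ tends to zero with $\delta$. Hence $\epsilon=(2+o(1))\delta/M$ as $\delta\to0$.

For the uniform distribution on $[1,4]$ used in \cite{cao} and $\delta=0.01$, the same estimates give $37.49\le1/\epsilon\le37.5$. With three contents and $\theta=5$, the guaranteed gain is at most $562.5$ for all $n$. If the lead is $5000$, then \eqref{lead} is below $10^{-5}$.

Finally, let all interest sets occur among $m=1000$ contents. Propositions \ref{prop_upper} and \ref{prop_lower} give $620\le\kappa(\cG)\le747$, while $m\ln2\approx693$.

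\section{Conclusion}
We have bounded the revenue that a caching auction can guarantee when the type distributions are known only within a band of width $\epsilon$. The gain over a flat fee is bounded independently of the number of users. Its supremum over all systems with $m$ contents is $(m\ln2+O(\sqrt m))\theta/\epsilon$. For several natural interest patterns, with equal nonnegative margins and large classes, it is to first order $\theta/\epsilon$ times the logarithm of the number of classes.

The analysis has three limitations. The constructions are asymptotic in the class sizes, and we have not determined how large the classes must be. The converse lets different classes have different errors, so it does not cover several classes that are known to share one distribution. It also does not cover mechanisms that ask the users to report the distributions themselves. The order of $\kappa(\cG)$ for a general pattern remains open.

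\section*{Appendix A: Proof of Lemma \ref{lem_hazard}}
For $\lambda>0$, the distribution $\mu_\lambda$ is the law of $\min\{T,a+X/\lambda\}$, where $T$ has law $\mu_0$ and $X$ is an independent exponential variable of mean one. Distinguishing which of the two is smaller, we find
\[
\mu_\lambda(dt)=e^{-\lambda(t-a)}\big[\mu_0(dt)+\lambda U(t)dt\big].
\]
This also holds for $\lambda=0$. The derivative of the right side in $\lambda$ is
\begin{align}
-(t-a)\mu_\lambda(dt)+e^{-\lambda(t-a)}U(t)dt.\label{deriv}
\end{align}
For all $\lambda\in[0,\epsilon]$, it is dominated in absolute value by $(t-a)\mu_0(dt)+2U(t)dt$. This measure is finite because $\mu_0$ has a finite mean. Dominated convergence now gives continuous differentiability in total variation. Since $e^{-\lambda(s-a)}U(s)$ is the tail of $\mu_\lambda$, Fubini's theorem yields
\[
\int\varphi(s)e^{-\lambda(s-a)}U(s)ds=\int\Big[\int_a^t\varphi(s)ds\Big]\mu_\lambda(dt).
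\]
Integrating $\varphi$ against \eqref{deriv} proves the identity.

\section*{Appendix B: Proof of Lemma \ref{lem_osc}}
By \eqref{smooth}, it suffices to consider a smooth field with $\dv\bs P\ge\gamma>0$ on the whole cube and to show that $\gamma\le(\sqrt{\E N}+1)^2$.

Fix $\beta>\E N$. For $\bs X\in\mathbb R_+^m$, let $\overline M$ and $\underline M$ be the largest and the smallest of the numbers $X_S+c_S$, so that $N=\overline M-\underline M$. Define
\[
u_S(\bs X,z)=\frac{X_S+c_S-z}\beta,\quad S\in\cG.
\]
This point lies in the cube exactly when $z$ belongs to the interval $I(\bs X)=[\overline M-\beta,\underline M]$. The interval has length $(\beta-N)^+$ and is empty if $N>\beta$. Put
\[
\Phi_i(\bs X)=\int_{I(\bs X)}P_i(\bs u(\bs X,z))\,dz.
\]
These functions are bounded, Lipschitz and nonnegative, and $\sum_i\Phi_i\le(\beta-N)^+$.

Almost everywhere on the open set $\{N<\beta\}$, the Leibniz rule gives
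\begin{align*}
\frac{\partial\Phi_i}{\partial X_i}=~&\frac1\beta\int_{I(\bs X)}D_iP_i\,dz+P_i(\bs u(\bs X,\underline M))\frac{\partial\underline M}{\partial X_i}\\
&-P_i(\bs u(\bs X,\overline M-\beta))\frac{\partial\overline M}{\partial X_i}.
\end{align*}
The partial derivatives of $\overline M$ and $\underline M$ lie in $[0,1]$. So the second term is nonnegative, and the third terms sum over $i$ to at least $-1$. On $\{N\ge\beta\}$, the functions $\Phi_i$ vanish, and so do their gradients almost everywhere. In both cases,
\begin{align}
\sum_{i=1}^m\frac{\partial\Phi_i}{\partial X_i}\ge\frac\gamma\beta(\beta-N)^+-1.\label{b1}
\end{align}

Integration by parts against the exponential density gives
\begin{align}
\E\frac{\partial\Phi_i}{\partial X_i}=\E\Phi_i-\E\big[\Phi_i|_{X_i=0}\big]\le\E\Phi_i.\label{b2}
\end{align}
Combining \eqref{b1} and \eqref{b2}, we obtain $(\gamma/\beta-1)\E(\beta-N)^+\le1$. Since $\E(\beta-N)^+\ge\beta-\E N>0$, it follows that
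\[
\gamma\le\beta+\frac\beta{\beta-\E N}.
\]
If $\E N>0$, the choice $\beta=\E N+\sqrt{\E N}$ gives $\gamma\le(\sqrt{\E N}+1)^2$. If $\E N=0$, let $\beta\downarrow0$.

\section*{Appendix C: Proof of Lemma \ref{lem_seq}}
\textbf{[One step]} Fix $\xi\in(0,1)$ and $c\ge1$, and put
\[
g(x)=\int_{-\infty}^x\big(\min\{e^s,1\}-\xi\big)^+ds.
\]
This function is convex and continuously differentiable, with $0\le g'\le1$. It vanishes for $x\le\ln\xi$. It equals $e^x-\xi-\xi(x-\ln\xi)$ on $[\ln\xi,0]$, and $1-\xi-A(\xi)+(1-\xi)x$ for $x\ge0$. These formulas show that
\begin{align}
g'(x)-g(x)\ge A(\xi)-\ell_\xi(x),\quad\forall x\in\mathbb R.\label{stein}
\end{align}
Equality holds for $x\ge\ln\xi$, where \eqref{stein} is the Stein equation of a shifted exponential distribution.

Put $\psi(z)=g(cz)/(2c^2)$. Then $\psi\ge0$ and $0\le\psi'\le1/2$, and \eqref{stein} becomes
\begin{align}
2\psi'(z)+\ell_\xi(z)\ge2c\,\psi(z)+A(\xi)/c.\label{c1}
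\end{align}
We also have
\begin{align}
0\le\psi(z)-z\psi'(z)\le\psi(0)\le1/2.\label{c2}
\end{align}
The middle inequality follows from convexity. The first one is clear for $z\le0$, and for $z\ge0$ it holds because $\psi$ is affine there.

If an amount $v>0$ of cache space remains and the current score is $y$, we keep
\[
K(v,y)=v\Big[\big(1-\psi(y/\sqrt v)\big)^+\Big]^2
\]
for the later contents. We set $K(0,y)=0$. Then $0\le K(v,y)\le v$. For $v>0$, with $\psi$ and $\psi'$ evaluated at $z=y/\sqrt v$,
\begin{align*}
\partial_yK&=-2\sqrt v\,(1-\psi)^+\psi'\in[-\sqrt v,0],\\
\partial_vK&=(1-\psi)^+(1-\psi+z\psi')\in[0,1],
\end{align*}
where the second line uses \eqref{c2}. Hence $K$ is Lipschitz on $[0,w]\times\mathbb R$ and nonincreasing in $y$. Both $K$ and $v-K$ are nondecreasing in $v$.

We claim that
\begin{align}
-\partial_yK+\ell_\xi(y)&+2(c-1)\sqrt K\nonumber\\
&\ge\big[2(c-1)+A(\xi)/c\big]\sqrt v.\label{step}
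\end{align}
This is trivial for $v=0$. For $v>0$, the left side divided by $\sqrt v$ equals
\begin{align*}
&(2\psi'+2c-2)(1-\psi)^++\ell_\xi(z)\\
&\quad\ge2\psi'+\ell_\xi(z)+2(c-1)-(2\psi'+2c-2)\psi\\
&\quad\ge2(c-1)+A(\xi)/c+(2-2\psi')\psi,
\end{align*}
where the last step uses \eqref{c1}. The final term is nonnegative, which proves \eqref{step}.

\textbf{[All steps]} For $0\le i<m$, put
\[
c_i=\Big(1+\sum_{i<l<m}A(\xi_l)\Big)^{1/2}.
\]
Then $c_0=\sqrt{1+A}$ and $c_{m-1}=1$. For $1\le i<m$, let $K_i$ be the function $K$ with parameters $\xi_i$ and $c_i$. If $\xi_i\in\{0,1\}$, take $K_i(v,y)=v$ instead. This choice also satisfies \eqref{step}, because $A(\xi_i)=0$. Starting from $v_0=w$, define
\[
v_i=K_i(v_{i-1},y_i),\qquad\pi_i=v_{i-1}-v_i,\qquad1\le i<m,
\]
and give the remainder $\pi_m=v_{m-1}$ to the last content. The map $\bs\pi$ is Lipschitz and nonnegative, its coordinates sum to $w$, and it satisfies (i).

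Raising $y_l$ leaves $\pi_1,\dots,\pi_{l-1}$ unchanged. It weakly lowers $v_l$, and hence all later $v_i$. For $i>l$, the share $\pi_i$ is a nondecreasing function of $v_{i-1}$, so it weakly decreases as well. This proves (ii).

Finally, $c_{i-1}=\sqrt{c_i^2+A(\xi_i)}\le c_i+A(\xi_i)/(2c_i)$. Therefore \eqref{step} implies
\[
\frac{\partial\pi_i}{\partial y_i}+\ell_{\xi_i}(y_i)\ge2(c_{i-1}-1)\sqrt{v_{i-1}}-2(c_i-1)\sqrt{v_i}.
\]
Summing over $i<m$ proves (iii).

\end{document}
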